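# Deep vs. Deeper Networks: How Many Layers Does Compositionality Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks avoid the curse of dimensionality on compositional functions, and the known constructions are at least as deep as the graph of the function. We show that the depth of this graph plays no role once the constituent functions have smoothness greater than one. Let the target have $q$ variables, and let each constituent have at most $d$ variables and smoothness $r\ge2$. With a smooth activation function, $\lceil\log_r(q/d)\rceil+2$ hidden layers attain the rate $n^{-r/d}$ **on every graph**. In particular, three hidden layers suffice when $r\ge q/d$. The constants are polynomial in the size and the conditioning of the graph, which may even contain cycles. For ReLU networks, we show that the least depth attaining this rate on an acyclic graph is $\lceil r/(2d)\rceil$, up to an additive term of at most $4\lceil\log_r(q/d)\rceil+5$.

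## 1. Introduction

Poggio and Smale [18] asked whether learning theory can justify architectures with many layers. Mhaskar and Poggio [13] proposed an answer that has become standard. Suppose that a function of $q$ variables is assembled along a directed acyclic graph (DAG) from constituents with $d$ variables and $r$ derivatives. A network that copies the graph approximates it at the rate $n^{-r/d}$ in the number of parameters, whereas smoothness alone gives only $n^{-r/q}$.

This argument has been developed into minimax theorems for regression [6, 20]. It has recently been extended to domains of low intrinsic dimension [15] and to networks with norm constraints [5]. As far as we know, all such results approximate the constituents one at a time and then compose the approximations, so that a hierarchy with a thousand levels receives at least a thousand layers. Optimal rates at constant depth are known for functions without compositional structure [9, 12]. Two hidden layers suffice for every target if the activation function is specially designed [11], but this says nothing about the activation functions in use.

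Two questions are therefore left open.

* Must a network be as deep as the function in order to profit from its compositional structure?
* If not, what determines the number of layers, and what is gained from each one?

The answer to the first question is no. The number of layers can be bounded in terms of $q$, $d$ and $r$ alone. The reason is that **each additional layer divides the effective dimension by $r$**, from $q$ to $q/r$ to $q/r^2$, until it is comparable to $d$. For ReLU networks, we also obtain upper and lower bounds on the depth that differ by at most $9$ whenever $r\ge q/d$.

Our networks do not follow the edges of the graph. They guess the values at all its nodes at once, and then improve all the guesses at once. Treating a sequential computation as a system of equations, to be solved in parallel by a Newton-type method, is a known idea [1]. It has been used to accelerate the evaluation of neural networks [2, 8]. Iterations of high order based on the Taylor series of the inverse map are also classical [22], as is the device of updating an approximate inverse along with the solution [14]. What we add is that one shallow layer supplies a starting point from which a fixed number of iterations suffices, and that a whole iteration of order $r$ fits into one layer whose size has an exponent independent of $q$.

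Section 2 fixes the definitions and explains the idea on an example. Section 3 records what one hidden layer can and cannot do. The main theorems are stated in Section 4 and proved in Section 5. Section 6 gives further examples and interprets the results in terms of relative dimension.

## 2. Compositional functions

We describe the target functions and the networks in Sub-section 2.1. In Sub-section 2.2 we show how a chain of arbitrary length can be evaluated in three layers.

### 2.1 Functions and networks

Throughout, $|\cdot|$ denotes the maximum norm on a Euclidean space. Matrices and derivatives, regarded as multilinear maps, carry the induced operator norms. For $\gamma>0$, let $\|g\|_\gamma$ be the largest of the uniform norms of $D^jg$, $0\le j<\gamma$, and the Hölder constant of order $\gamma-\lceil\gamma\rceil+1$ of $D^{\lceil\gamma\rceil-1}g$. We fix integers $1\le d<q$ and a real number $r>1$, and put
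$$s=\lceil r\rceil .$$
Errors are measured in the uniform norm $\|\cdot\|$ on $I^q=[-1,1]^q$.

Let $\mathcal G$ be a DAG with nodes $1,\dots,S$ and in-degree at most $d$. Its sources are $1,\dots,q$ and its only sink is $S$. A *$\mathcal G$-function* is a function $f(x)=y_S(x)$, where
$$y_v=x_v\quad(v\le q),\qquad y_v=f_v\big((y_u)_{u\to v}\big)\quad(v>q). \tag{2.1}$$
We fix $M\ge1$ and write $\mathcal GW_r$ for the class of those $f$ whose constituents are defined on the whole space and satisfy $\|f_v\|_r\le M$.

As in [13], a *network* is a function of the same kind, on a DAG of its own, whose constituents are shallow networks
$$u\mapsto\sum_{i=1}^n a_i\,\sigma(w_i\cdot u+b_i).$$
A node with $j$ inputs and $n$ units has $(j+2)n$ parameters. The *size* of the network is its total number of parameters. Its *depth* is the largest number of non-source nodes on a path, which is the number of hidden layers in the usual sense. Edges may skip layers, and the linear combination formed at a node is counted once, however often it is used.

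We call $\sigma$ *smooth* if it is infinitely differentiable and is not a polynomial on any interval. The logistic function, $\tanh$, softplus and GELU are examples.

The benchmark is the rate $n^{-r/d}$ obtained in [13] for networks that copy the graph. If some node reads $d$ distinct inputs, no method with continuous parameter selection does better [4]. We study the quantity
$$L_\sigma(\mathcal G,r)=\min\left\{L:\ \begin{array}{l}\text{networks of depth }L\text{ and size }O(n)\text{ approximate}\\ \text{all }f\in\mathcal GW_r\text{ with error }O(n^{-r/d})\end{array}\right\}.$$
Constants in $O(\cdot)$ may depend on $\mathcal G$, $r$ and $M$, but not on $f$ or $n$.

### 2.2 An example

Let $q=4$ and $d=r=2$. Consider a chain
$$y_0=0,\qquad y_t=f_t(y_{t-1},x_{i(t)}),\quad t=1,\dots,T,$$
which reads the four variables in any order and any number of times.

Each $y_t$ is a function of four variables with smoothness $2$. A first hidden layer, ignoring all structure, therefore produces guesses $z_t$ with error $\delta=O(n^{-1/2})$. Put $z_0=0$. A second layer evaluates
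$$\rho_t=f_t(z_{t-1},x_{i(t)})-z_t,\qquad a_t=\partial_1f_t(z_{t-1},x_{i(t)})$$
for all $t$ simultaneously. This involves only bivariate functions, so the errors are $O(n^{-1})$ and $O(n^{-1/2})$ respectively.

By Taylor's formula, $y_t-z_t=\rho_t+a_t(y_{t-1}-z_{t-1})+O(\delta^2)$. Hence
$$y_T=z_T+\sum_{t=1}^T\rho_t\prod_{t'>t}a_{t'}+O(\delta^2).$$
A third layer evaluates this fixed polynomial. Since $\rho_t=O(\delta)$, the total error is $O(n^{-1})=O(n^{-r/d})$. Three layers have matched the rate of a network with $T$ layers.

## 3. Shallow networks

This section collects the facts about a single hidden layer that we need. Both are obtained by known methods.

### 3.1 Polynomials

A *box* is a set of exponents of the form $\prod_i\{0,\dots,m_i\}$. A polynomial has *cost* at most $n$ if its exponents are covered by boxes whose cardinalities add up to at most $n$. Cost is subadditive and submultiplicative, and a monomial of degree $j$ has cost at most $2^j$.

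A *polynomial network* is a DAG with polynomial constituents. Its depth and size are defined as before, with cost in place of the number of units. The following lemma is the argument of [12].

**Lemma 3.1.** *If $\sigma$ is smooth, every polynomial network is a uniform limit on $I^q$ of $\sigma$-networks of no greater depth and size.*

*Proof.* By Baire's theorem, there is a point $b$ at which no derivative of $\sigma$ vanishes. We have
$$\partial_w^\beta\,\sigma(w\cdot u+b)\big|_{w=0}=\sigma^{(\beta_1+\beta_2+\cdots)}(b)\,u^\beta .$$
For all $\beta$ in a box $B$, the forward difference quotients of step $\delta$ use only the weights $w\in\delta B$. They converge locally uniformly in $u$ as $\delta\to0$. Thus a polynomial of cost $n$ is a locally uniform limit of shallow networks with $n$ units. Such limits pass through compositions. $\square$

We also use Jackson's theorem on simultaneous approximation. Let $R\ge1$, and let $g$ take values in a finite-dimensional normed space, with $\|g\|_\gamma\le1$ on $[-2R,2R]^j$. For each real $m\ge1$ there is a polynomial $J_mg$, of degree at most $m$ in each variable, such that
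$$|D^i(g-J_mg)|\le C(j,\gamma)\,R^\gamma m^{i-\gamma}\quad\text{on }[-R,R]^j,\qquad 0\le i<\gamma. \tag{3.1}$$
It is obtained by cutting off $g$, substituting cosines, and taking de la Vallée Poussin means. The constant therefore does not depend on the target space. Each coordinate of $J_mg$ has cost at most $(2m)^j$.

### 3.2 One layer is not enough

**Proposition 3.2.** *Let $\mathcal G$ be the complete binary tree with $q\ge8$ inputs. There is $c>0$ such that, for every $n$, some $f\in\mathcal GW_r$ is at distance at least $c\,n^{-r/(q/2-1)}$ from every sum of $n$ continuous ridge functions. In particular, $L_\sigma(\mathcal G,r)\ge2$ for $d=2$ and every continuous $\sigma$.*

The example is an oscillating function of an inner product, of the kind used by Daniely [3].

## 4. Deep networks

In Sub-section 4.1 we rewrite a compositional function as the solution of a system of equations. Smooth activation functions are treated in Sub-section 4.2, and the ReLU in Sub-section 4.3.

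### 4.1 General graphs

A *sparse system* with $S$ nodes is an equation
$$y=Ex+AF(y),\qquad x\in\mathbb R^q,\quad y\in\mathbb R^S. \tag{4.1}$$
Here $E$ and $A$ are matrices, and each coordinate $F_v$ of $F:\mathbb R^S\to\mathbb R^S$ depends on at most $d$ variables and satisfies $\|F_v\|_r\le1$.

Put $\Phi(y)=y-AF(y)$. We say that the system has *condition* $\Lambda\ge1$ if $\Phi$ is a diffeomorphism of $\mathbb R^S$ and
$$|E|\le\Lambda,\qquad |A|\le\Lambda,\qquad |D\Phi(y)^{-1}|\le\Lambda\quad\text{for all }y .$$
With $\Psi=\Phi^{-1}$, the solution is $y(x)=\Psi(Ex)$, and the system defines the function $f(x)=y_S(x)$.

The equations (2.1) form such a system, with $Ex=(x,0)$, $A=M\cdot\mathrm{Id}$, $F_v=f_v/M$ for $v>q$, and $F_v=0$ for $v\le q$. If $\mathcal G$ has depth $T$, then
$$D\Phi^{-1}=\sum_{j=0}^T(A\,DF)^j . \tag{4.2}$$
We may therefore take $\Lambda=\sum_{j\le T}M^j$, which is $T+1$ when $M=1$. The number $\Lambda$ measures the propagation of errors, so it also enters the error bound for the network that copies $\mathcal G$.

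### 4.2 Smooth activation functions

Our main theorem is the following.

**Theorem 4.1.** *Let $\sigma$ be smooth, let $r\ge2$, and let $k\ge1$ be an integer with $r^k\ge q/d$. There is a constant $C=C(q,d,r,k)$ with the following property. If $f$ is defined by a sparse system with $S$ nodes and condition $\Lambda$, then for every $n\ge1$ there is a network $P$ of depth at most $k+2$ and size at most $CS^Cn$ such that*
$$\|f-P\|\le C\Lambda^C\,n^{-r/d}. \tag{4.3}$$
*If $r^k>q/d$, the size is at most $C(Sn+S^C)$. For $1<r<2$, the same statements hold with depth $2k+1$.*

In particular, for $r\ge2$ and every DAG,
$$L_\sigma(\mathcal G,r)\le\lceil\log_r(q/d)\rceil+2 .$$
The term $Sn$ is, up to a constant, the size of the network that copies the graph. So when $r^k>q/d$ and $n$ exceeds a fixed power of $S$, our network is larger only by a factor independent of the graph.

For a binary tree with $q\ge8$ and $r\ge q/2$, Theorem 4.1 and Proposition 3.2 show that the least depth is either $2$ or $3$.

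The next theorem describes what can be achieved with fewer layers.

**Theorem 4.2.** *Let $\sigma$ be smooth, $r>1$ and $L\ge1$, and put*
$$\kappa=\max\{q/r^{L-1},\,2d\}.$$
*If $f$ is defined by a sparse system with $S$ nodes and condition $\Lambda$, then for every $n\ge1$ there is a network $P$ of depth at most $L$ and size at most $CS^Cn$ with*
$$\|f-P\|\le C\Lambda^Cn^{-r/\kappa},\qquad C=C(q,d,r,L).$$

The binary tree, which is the principal example of [13], has depth only $\log_2q$ to begin with. This too can be reduced.

**Theorem 4.3.** *If $\sigma$ is smooth, $r>1$, $d=2$, and $\mathcal G$ is the complete binary tree with $q$ inputs, then*
$$L_\sigma(\mathcal G,r)\le\sqrt{8\log_rq}+3 .$$

### 4.3 ReLU networks

Let $\sigma(t)=t_+$. On bounded sets this is equivalent to the activation function $|t|$ of [13]. A piecewise linear network needs depth even to approximate a parabola to high order. The next theorem says that this accounts for all the depth that is required, apart from a term of the size already seen.

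**Theorem 4.4.** *Let $r>1$ and $k=\lceil\log_r(q/d)\rceil$. For every DAG $\mathcal G$ with $q$ inputs and in-degree at most $d$,*
$$\Big\lceil\frac r{2d}\Big\rceil\ \le\ L_{\mathrm{ReLU}}(\mathcal G,r)\ \le\ \Big\lceil\frac r{2d}\Big\rceil+4k+5 .$$

The lower bound is the known count of linear pieces [16, 19, 24], and it already applies to a single constituent. The upper bound is the new part. When $r\ge q/d$, it says that an entire hierarchy needs at most nine more layers than one of its nodes.

## 5. Proofs

### 5.1 Theorems 4.1 and 4.2

By Lemma 3.1, it suffices to construct polynomial networks. In this sub-section, $C$ denotes constants depending only on $q,d,r$ and $k$ (or $L$), and $a\lesssim b$ means $a\le C\Lambda^Cb$. We call $h$ *small* if $h\le1/(C\Lambda^C)$ for a suitable $C$. All estimates are in operator norms, so $S$ does not enter them.

From (4.1) we have $|y(x)|\le2\Lambda$ on $I^q$. We define $J_mF$ coordinatewise by (3.1), with $R=3\Lambda$, using only the variables on which $F_v$ depends. Differentiating $D\Psi=(D\Phi\circ\Psi)^{-1}$ shows that $\|D\Psi\|_{r-1}\lesssim1$.

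We shall use the following fact, which follows by restriction to lines and polarization. If $Q$ is a polynomial map of degree less than $s$, then
$$|D^jQ(0)|\le Ch^{-j}\sup_{|u|\le h}|Q(u)|. \tag{5.1}$$

Our networks maintain an approximation to the whole Taylor polynomial of $\Psi$ at $Ex$. An *$h$-model* is a family of polynomial maps $p=p_x:\mathbb R^S\to\mathbb R^S$ of degree less than $s$ such that
$$|D^jp(0)-D^j\Psi(Ex)|\lesssim h^{r-j},\qquad 0\le j<s,\quad x\in I^q. \tag{5.2}$$
By Taylor's formula and (5.1), this is equivalent to
$$|p(u)-\Psi(Ex+u)|\lesssim h^r\qquad\text{for }|u|\le h. \tag{5.3}$$
A network *computes* the model if each coefficient of $p$ is the output of a node. There are at most $CS^C$ coefficients. One of them, the last coordinate of $p(0)$, approximates $f(x)$ with error $\lesssim h^r$.

**The first layer.** The tensor-valued function $x\mapsto D^j\Psi(Ex)$ has smoothness $r-j$, with norm $\lesssim1$ on $[-2,2]^q$. Applying (3.1) to it for each $j<s$, we find that
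$$\text{one layer of size at most }CS^CN^q\text{ computes a }1/N\text{-model}. \tag{5.4}$$

**The later layers.** Since $s-1<r$, we can fix $\theta$ with $1+(s-1)/r<\theta<2$.

**Lemma 5.1.** *Suppose that a polynomial network computes an $h$-model, where $h$ is small. Put $N=h^{-r}$. Then a $1/N$-model can be computed by adding either*

*(a) two layers of total size at most $C(SN^d+S^C)$, or*

*(b) one layer of size at most $CS^CN^{\theta d}$.*

The constants in the conclusion depend on those in the hypothesis. This is harmless, because the lemma is applied a bounded number of times.

*Proof.* Fix $x$ and put $z=p(0)$. Since $h$ is small, $|z|\le3\Lambda$. All derivatives of $p$ at $0$ are $\lesssim1$.

*Step 1: the defect.* Let
$$g(u)=\Phi(p(u))-Ex-u .$$
On the unit ball, $\|g\|_r\lesssim1$. By (5.3), $|g(u)|\lesssim h^r$ for $|u|\le h$. The Taylor polynomial of $g$ of degree $s-1$ satisfies the same bound, so (5.1) gives $|D^jg(0)|\lesssim h^{r-j}$ for $j<s$.

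For $1/h\le m\le N$, let $e^{(m)}$ be the Taylor polynomial of degree $s-1$ at $u=0$ of
$$p(u)-A\,(J_mF)(p(u))-Ex-u .$$
By (3.1) and the chain rule,
$$|D^j(e^{(m)}-g)(0)|\lesssim m^{j-r},\qquad j<s. \tag{5.5}$$
Writing $e=e^{(N)}$, we conclude that
$$|D^je(0)|\lesssim h^{r-j},\qquad\text{and}\qquad |g(u)-e(u)|\lesssim N^{-r}\quad\text{for }|u|\lesssim1/N. \tag{5.6}$$

*Step 2: the new model.* For $\xi\in\mathbb R^S$ put $G(u)=\xi-e(u)$. The equation $u=tG(u)$ has a unique formal solution $u(t)=\sum_{i\ge1}t^iu_i$, given by
$$u_1=G(0),\qquad u_{i+1}=\sum_{j\ge1}\frac1{j!}\sum_{i_1+\dots+i_j=i}D^jG(0)[u_{i_1},\dots,u_{i_j}].$$
Define $p^+(\xi)$ to be the sum of the coefficients of $1,t,\dots,t^s$ in $p(u(t))$:
$$p^+(\xi)=z+\sum_{i=1}^s\ \sum_{j\ge1}\frac1{j!}\sum_{i_1+\dots+i_j=i}D^jp(0)[u_{i_1},\dots,u_{i_j}]. \tag{5.7}$$

By induction, every term of $u_i$ contains $i$ factors of the form $D^\ell G(0)$, and their orders $\ell$ add up to $i-1$. Hence:

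$(*)$ *Apart from $z$, the sum (5.7) consists of at most $C$ terms. Each contains one derivative of $p$ and some number $i\le s$ of factors $D^\ell G(0)$, whose orders add up to at most $i-1$.*

Expand $G=\xi-e$. The terms free of $e$ add up to $p(\xi)$, as one sees by setting $e=0$. Every other term contains $\xi$ at most $s-1$ times. Thus $p^+$ has degree less than $s$.

Now let $|\xi|\le1/N=h^r$. Put $\tau=h^{r-1}$ and $\bar G(w)=h^{-r}G(hw)$. By (5.6), all derivatives of the polynomial $\bar G$ at $0$ are $\lesssim1$. Since $h$ is small, $\lambda\bar G$ is a contraction of the unit ball, with constant at most $1/2$, for $0\le\lambda\le\tau$. Its fixed point $W(\lambda)$ satisfies $|W(\lambda)|\lesssim\lambda$. By implicit differentiation, the derivatives of $W$ of orders up to $s+1$ are $\lesssim1$.

The function $u(t)=hW(t\tau)$ solves $u=tG(u)$ on $[0,1]$, and the derivative of order $s+1$ of $p(u(t))$ is $\lesssim h\tau^{s+1}$. With $u^*=u(1)$, Taylor's formula gives
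$$|p(u^*)-p^+(\xi)|\lesssim h^{1+(r-1)(s+1)}\le h^{r^2}=N^{-r}. \tag{5.8}$$
Moreover, $|u^*|\lesssim h\tau=1/N$ and $u^*+e(u^*)=\xi$. By (5.6),
$$|\Phi(p(u^*))-Ex-\xi|=|g(u^*)-e(u^*)|\lesssim N^{-r}.$$
Since $\Psi$ is $\Lambda$-Lipschitz, this and (5.8) imply $|p^+(\xi)-\Psi(Ex+\xi)|\lesssim N^{-r}$. By (5.3), $p^+$ is a $1/N$-model.

*Step 3: two layers.* The first added layer evaluates at $z$ all partial derivatives of order less than $s$ of the polynomials $J_NF_v$. This takes at most $CS$ nodes, each with at most $d$ inputs and cost at most $(2N)^d$.

The coefficients of $p^+$ are polynomials of degree at most $C$ in these numbers, in $x$, and in the coefficients of $p$. The second added layer computes them with size at most $CS^C$. This proves (a).

*Step 4: one layer.* Merging these two layers directly would cost $N^{sd}$. We do better by discarding products in which too many factors have high degree.

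Choose $1/h=m_0<m_1<\dots<m_K=N$ with $m_\nu\le2m_{\nu-1}$ and $K\le1+\log_2N$. Put $e_0=e^{(m_0)}$ and $e_\nu=e^{(m_\nu)}-e^{(m_{\nu-1})}$ for $\nu\ge1$. Then $e=\sum_\nu e_\nu$, and by Step 1,
$$|D^\ell e_\nu(0)|\lesssim m_\nu^{\ell-r}\le N^\ell m_\nu^{-r}. \tag{5.9}$$
Regarded as a polynomial in $x$ and the coefficients of $p$, each coefficient of $e_\nu$ has cost at most $CS^Cm_\nu^d$.

Substitute $G=\xi-\sum_\nu e_\nu$ into (5.7) and expand. This produces at most $C(K+2)^s$ terms. Consider a term containing $j$ copies of $\xi$ and derivatives of $e_{\nu_1},\dots,e_{\nu_i}$, and put $\mu=m_{\nu_1}\cdots m_{\nu_i}$. By $(*)$ and (5.9), its norm for $|\xi|\le1/N$ is
$$\lesssim N^{i+j-1}\,N^{-j}\,\mu^{-r}\le N^{s-1}\mu^{-r}.$$
Each of its coefficients has cost at most $CS^C\mu^d$.

Fix $\theta_0$ with $1+(s-1)/r<\theta_0<\theta$, and discard the terms with $\mu>N^{\theta_0}$. For $|\xi|\le1/N$, their sum is
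$$\lesssim (K+2)^sN^{s-1-r\theta_0}\lesssim N^{-r}.$$
No term free of $e$ is discarded, so what remains still has degree less than $s$. By (5.3), it is a $1/N$-model. Each of its coefficients has cost at most $CS^C(K+2)^sN^{\theta_0d}\le CS^CN^{\theta d}$, and is computed by a single node with at most $CS^C$ inputs. This proves (b). $\square$

**Proof of Theorem 4.1.** Put $N_j=n^{r^{j-k}/d}$ for $0\le j\le k$. Then $N_j=N_{j-1}^r$ and $N_k=n^{1/d}$. If $1/N_0$ is not small enough for the $k$ applications of Lemma 5.1 below, then $n\lesssim1$, and the zero network satisfies (4.3).

Otherwise, start with (5.4) for $N=N_0$. Apply part (b) of the lemma with $N=N_1,\dots,N_{k-1}$, and then part (a) with $N=N_k$. The depth is $1+(k-1)+2$, and the error is $\lesssim N_k^{-r}=n^{-r/d}$. The size is at most
$$CS^C\big(n^{q/(dr^k)}+n^{\theta/r}\big)+CSn .$$
Since $\theta<2\le r$ and $r^k\ge q/d$, this is at most $CS^Cn$. If $r^k>q/d$, both exponents are at most some $\gamma<1$, and $S^Cn^\gamma\le n+S^{C/(1-\gamma)}$. This gives the second bound on the size.

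For $1<r<2$, use part (a) at all $k$ steps. $\square$

**Proof of Theorem 4.2.** Put $N_j=n^{r^{j-L+1}/\kappa}$ for $0\le j<L$. Then $N_0^q\le n$ and $N_j^{\theta d}\le n$. Values $n\lesssim1$ are treated as before. Otherwise, use (5.4) once and Lemma 5.1(b) $L-1$ times. The error is $\lesssim N_{L-1}^{-r}=n^{-r/\kappa}$. $\square$

### 5.2 Theorem 4.3

From now on, the graph is a fixed DAG and $n$ is a sufficiently large integer. In this setting it is enough to maintain the values at the nodes. For $z\in\mathbb R^S$, let $\mathcal J(z)$ list the partial derivatives of orders $0,\dots,s-1$ of all the constituents, with each $f_v$ evaluated at $(z_u)_{u\to v}$.

**Lemma 5.2.** *There is a polynomial map $\Pi$, depending only on $\mathcal G$ and $s$, such that $|z-y(x)|=O(1/N)$ implies*
$$|\Pi(x,z,\mathcal J(z))-y(x)|=O(N^{-r}).$$
*This remains true if the entries of order $j$ in $\mathcal J(z)$ are perturbed by $O(N^{j-r})$.*

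*Proof.* Let $\rho=Ex-\Phi(z)=\Phi(y(x))-\Phi(z)$, so that $\rho=O(1/N)$. Taylor's formula for $\Psi$ at $\Phi(z)$ gives
$$y(x)=z+\sum_{j=1}^{s-1}\frac1{j!}D^j\Psi(\Phi(z))[\rho,\dots,\rho]+O(N^{-r}).$$
By (4.2) and the chain rule, $D^j\Psi(\Phi(z))$ is a polynomial in the entries of $\mathcal J(z)$ of orders $1,\dots,j$. This defines $\Pi$. The perturbation changes the $j$-th tensor by $O(N^{j-r})$ and $\rho$ by $O(N^{-r})$. It therefore changes each summand by $O(N^{-r})$. $\square$

Together with (3.1), the lemma shows that two polynomial layers of size $O(N^d)$ improve the accuracy at all nodes from $O(1/N)$ to $O(N^{-r})$.

Now let $\mathcal G$ be the binary tree, and put
$$\lambda=\log_rq,\qquad j=\big\lceil\sqrt{\lambda/2}\,\big\rceil,\qquad b=\lfloor j\log_2r\rfloor+1 .$$
Cut the tree into bands of $b$ consecutive levels. The number of bands is at most $\lambda/j+1\le\sqrt{2\lambda}+1$.

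Each value in a band is a function of smoothness $r$ of at most $2^b\le2r^j$ values from the level below that band. We approximate it by (3.1) with $m=n^{2^{-b}}$, using one layer of size $O(n)$ for each band. These functions are Lipschitz, so we obtain all the values in the tree with error $O(n^{-r^{1-j}/2})$.

Next, apply the two-layer improvement with $N=n^{r^{i-j}/2}$ for $i=1,\dots,j$. The final error is $O(n^{-r/2})$ and the size is $O(n)$. The depth is at most $\sqrt{2\lambda}+1+2j\le\sqrt{8\lambda}+3$. Lemma 3.1 completes the proof. $\square$

### 5.3 Theorem 4.4

A ReLU node of size $O(n)$ can apply any continuous piecewise linear function with $O(n)$ pieces to an affine form in boundedly many earlier outputs. It can also add boundedly many such expressions.

We use digit extraction, tables and shifted grids, which are familiar tools for ReLU networks; see for example [7, 10]. Rounding fails near the grid points, so several shifted copies must be combined. The next lemma does this in one layer, whatever the number of copies.

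**Lemma 5.3.** *Let $|u|\le B$ and $-B=c_0\le c_1\le\dots\le c_K=B$. Suppose that $|u_i-u|\le\epsilon$ whenever $c_i>c_{i-1}$. Then*
$$\Big|-B+\sum_{i=1}^K\big[(u_i-c_{i-1})_+-(u_i-c_i)_+\big]-u\Big|\le K\epsilon .$$

*Proof.* The $i$-th bracket vanishes if $c_i=c_{i-1}$, and it is $1$-Lipschitz in $u_i$. If every $u_i$ is replaced by $u$, the sum telescopes to $u+B$. $\square$

**Lemma 5.4.** *A fixed polynomial can be approximated on a fixed cube by ReLU networks of size $O(n)$ with error $O(n^{-2})$ at depth $1$. For each fixed integer $\ell\ge1$, it can be approximated with error $O(n^{-2\ell})$ at depth $\ell+2$ and size $O(n)$.*

*Proof.* Every polynomial is a sum of univariate polynomials of linear forms. The forms can be taken from a fixed finite set with integer coefficients, depending only on the degree and the number of variables. It therefore suffices to treat a univariate polynomial $Q$ on $[0,1]$. Piecewise linear interpolation gives the first assertion.

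Put $\delta=n^{-\ell}$ and $\omega(t)=\operatorname{dist}(t/\delta,\mathbb Z)$. Suppose first that $t\in[0,2]$ and $\omega(t)\ge1/8$. Define
$$t_0=t,\qquad a_i=\lfloor nt_{i-1}\rfloor,\qquad t_i=nt_{i-1}-a_i,\qquad 1\le i\le\ell .$$
Each $nt_{i-1}$ is at distance at least $\delta/8$ from $\mathbb Z$. The floor function may thus be replaced by a continuous function with $O(n)$ linear pieces, and $\ell$ layers compute $a=(a_1,\dots,a_\ell)$. The number $t_\ell\in[0,1]$ is an affine form in $t$ and $a$. With $\bar t=\sum_ia_in^{-i}$,
$$Q(t)=Q(\bar t)+\delta\,Q'(\bar t)\,t_\ell+O(\delta^2).$$

Both $Q(\bar t)$ and $Q'(\bar t)$ are polynomials of bounded degree in $a$. The main term is therefore a sum, over a fixed finite set of integer vectors $\lambda$, of expressions
$$\varphi_\lambda(\lambda\cdot a)+\psi_\lambda(\lambda\cdot a)\,t_\ell .$$
Here $\lambda\cdot a$ is an integer of magnitude $O(n)$, and the intervals $[2j,2j+1]$, $j\in\mathbb Z$, are disjoint. Each expression is thus a continuous piecewise linear function of $2\lambda\cdot a+t_\ell$ with $O(n)$ pieces. At depth $\ell+1$ we obtain a number $u_1$ that equals $Q(t)+O(\delta^2)$ whenever $\omega(t)\ge1/8$.

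For $t\in[0,1]$, apply the same construction to $t+\delta/2$ and $Q(\cdot-\delta/2)$. It gives a number $u_2$ that equals $Q(t)+O(\delta^2)$ whenever $\omega(t)\le3/8$.

Finally, $\omega$ is the $\ell$-fold iterate of $t\mapsto\operatorname{dist}(nt,\mathbb Z)$. Let $B$ bound $|Q|$. At depth $\ell+1$ we can compute a number $c_1\in[-B,B]$ that equals $-B$ when $\omega\le1/8$ and $B$ when $\omega\ge3/8$. Lemma 5.3 with $K=2$ finishes the proof. $\square$

**One round.** Suppose that a network computes $\tilde y$ with $|\tilde y-y(x)|=O(1/N)$, where $1\le N^d\le n$. Let $K=S+1$. For $1\le i\le K$ put
$$z^{(i)}_v=\frac1N\Big\lfloor N\tilde y_v-\frac iK\Big\rfloor,\qquad \omega_{i,v}=\operatorname{dist}\Big(N\tilde y_v-\frac iK,\ \mathbb Z\Big).$$
Then $|z^{(i)}-y(x)|=O(1/N)$. Call $i$ *valid* if $\omega_{i,v}\ge1/(4K)$ for all $v$.

Let $\chi\ge0$ be a continuous piecewise linear function equal to $1$ on $[0,1/(4K)]$ and to $0$ on $[1/(2K),\infty)$. Put
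$$\phi_i=\Big(1-\sum_v\chi(\omega_{i,v})\Big)_+ .$$
If $\phi_i>0$, then $i$ is valid. For each $v$, at most one $i$ has $\omega_{i,v}<1/(2K)$. Since $K>S$, some $\phi_i$ equals $1$.

Let $B$ bound $|y(x)|$ on $I^q$. We add the following layers.

1. One layer computes all $\chi(\omega_{i,v})$ and all $z^{(i)}$, the latter correctly for valid $i$.
2. One layer computes all $\phi_i$ and all $\mathcal J(z^{(i)})$, the latter correctly for valid $i$. Indeed, each entry depends on at most $d$ integers of magnitude $O(N)$. A linear form encodes them as one integer of magnitude $O(N^d)$, and we interpolate the table of values.
3. By Lemma 5.4, either $1$ or $\ell+2$ layers approximate $\Pi(x,z^{(i)},\mathcal J(z^{(i)}))$. The first of these also computes $c_i=-B+2B\min\{1,\phi_1+\dots+\phi_i\}$.
4. One layer applies Lemma 5.3 in each coordinate. This is legitimate, because $c_K=B$, and $c_i>c_{i-1}$ implies that $i$ is valid.

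The round has size $O(n)$. By Lemma 5.2, it returns $y(x)$ with error $O(N^{-r}+n^{-2})$ in $4$ layers, or with error $O(N^{-r}+n^{-2\ell})$ in $\ell+5$ layers.

**The upper bound.** Begin with the same four-layer construction, applied to $x$ in place of $\tilde y$ and with $N=n^{1/q}$. Here the tables contain the Taylor coefficients of $y(\cdot)$ at the grid points, and the Taylor polynomial replaces $\Pi$. This gives $y(x)$ with error $O(n^{-r/q}+n^{-2})$.

Put $N_j=n^{r^{j-k}/d}$. The error just obtained is $O(1/N_1)$. Perform four-layer rounds with $N=N_1,\dots,N_{k-1}$; after the round with $N_j$, the error is $O(1/N_{j+1})$. Finish with a round with $N=N_k$ and $\ell=\lceil r/(2d)\rceil$. The final error is $O(n^{-r/d})$, and the depth is
$$4+4(k-1)+\ell+5=\ell+4k+5 .$$

**The lower bound.** For some $c>0$, the class $\mathcal GW_r$ contains a function equal to $cx_1^2$ on $I^q$. To see this, take the constituents along one path to be small multiples of $t^2,t,\dots,t$, cut off outside a large interval.

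On a line, a ReLU network of depth $L$ with at most $n$ units has at most $(n+1)^L$ linear pieces. On the longest piece, its distance from $cx_1^2$ is at least $c'(n+1)^{-2L}$. The rate $n^{-r/d}$ therefore forces $2L\ge r/d$. $\square$

### 5.4 Proposition 3.2

Let $x'$ and $x''$ list the odd and the even coordinates of $x$, and let $\nu=q/2$. For a fixed small $c>0$ and every integer $m\ge1$, the function
$$f(x)=c\,m^{-r}\cos(m\,x'\cdot x'')$$
belongs to $\mathcal GW_r$. The lowest nodes multiply, the intermediate nodes add, and the root adds and applies the cosine, with suitable scalings and cut-offs.

Let $\mathbb B$ be the Euclidean unit ball, and let $\mathcal P$ be the orthogonal projection of $L^2(\mathbb B)$ onto the polynomials of degree at most $4m$. Conditional expectation given $w\cdot x$ is self-adjoint and preserves this space of polynomials, so it commutes with $\mathcal P$. Hence, if $g$ is a sum of $n$ ridge functions, then $\mathcal Pg$ is a sum of $n$ ridge polynomials. As a kernel in $(x',x'')$, it has rank at most $n(4m+1)$. The Taylor series of the cosine shows that
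$$\|f-\mathcal Pg\|_{L^2(\mathbb B)}=O\big(\|f-g\|+(e/4)^{2m}\big).$$

Fix a cube $U$ with $U\times U\subset\mathbb B$. On $L^2(U)$, the Hilbert–Schmidt norm of the kernel $\cos(m\,x'\cdot x'')$ is bounded below. By Plancherel's theorem, its operator norm is $O(m^{-\nu/2})$. Its squared distance from the kernels of rank at most $n(4m+1)$ is therefore at least $c_1-O(nm^{1-\nu})$, with $c_1>0$.

Take $m$ to be a large constant multiple of $\lceil n^{1/(\nu-1)}\rceil$. Then $\|f-g\|\ge c_2m^{-r}$, as claimed. $\square$

## 6. Blessed representations

We list some further representations to which Theorems 4.1 and 4.2 apply.

* **Residual networks.** Let $y_0=x$ and $y_t=y_{t-1}+T^{-1}g_t(y_{t-1})$ for $t\le T$. Suppose that each coordinate of $g_t$ depends on at most $d$ variables and has norm $\|\cdot\|_r$ at most $1$. The equations $y_t=x+T^{-1}\sum_{i\le t}g_i(y_{i-1})$ form a sparse system. The discrete Gronwall inequality gives $\Lambda\le(1+1/T)^T<3$. Thus neither the depth nor the error bound in Theorem 4.1 depends on $T$.

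* **Graphs with feedback.** If $|E|\le1$ and $|A|<1$, then (4.1) has condition $1/(1-|A|)$, whatever cycles its graph contains. No feedforward network copies such a graph, and unrolling the fixed point iteration takes on the order of $\log n$ layers. Theorem 4.1 gives the rate $n^{-r/d}$ at fixed depth.

* **Constituents of different types.** Suppose that $F_v$ has $d_v$ variables and smoothness $r_v\ge r>1$, as in [6, 20]. In the definition of $J_mF_v$, use the degree $m^{r/r_v}$. The estimate $|D^i(F_v-J_mF_v)|\lesssim m^{i-r}$ persists for $i<r$, and the cost is at most $Cm^{d}$ with $d=r\max_v(d_v/r_v)$. Sub-section 5.1 uses nothing else about $d$. Theorem 4.1 therefore holds with this value of $d$, that is, with the rate $n^{-\min_v r_v/d_v}$, and with constants that also depend on the pairs $(d_v,r_v)$.

These results do not conflict with Telgarsky's separation of depths [21]. His functions oscillate exponentially often in the depth. Any sparse system defining a smooth version of them has exponentially large $\Lambda$.

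The relative dimension of [13] compares the rate of approximation of a class with the rate $n^{-r/q}$ for all functions of smoothness $r$. It has a natural version for each depth. For smooth $\sigma$, let $\mathcal E_{n,L}$ be the worst error on $\mathcal GW_r$ of the best networks of depth $L$ and size $n$, and put
$$D_L=\limsup_{n\to\infty}\frac{\log n^{-r/q}}{\log\mathcal E_{n,L}} .$$
The argument of [13] gives $D_L\le d/q$ once $L$ reaches the depth of $\mathcal G$. Proposition 3.2 gives $D_1\ge1/2-1/q$ for the binary tree. Our theorems show that, for $r\ge2$ and every graph,
$$D_L\le\max\{r^{1-L},\,2d/q\}\quad\text{for all }L,\qquad D_L\le d/q\quad\text{for }L\ge\lceil\log_r(q/d)\rceil+2 .$$

## 7. Conclusion

Compositionality explains why one hidden layer is not enough. When the constituents are smooth, however, rates of approximation give no reason for a network to be as deep as the hierarchy it approximates. About $\log q/\log r$ layers deliver the full compositional rate on every graph, and ReLU networks need about $r/(2d)$ more in order to reach the same order of accuracy.

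We have not proved that the term $\log_r(q/d)$ is necessary. Our depth bounds are sharp up to an additive constant when $q/d$ is at most a fixed power of $r$. We conjecture that the order $\log q$ is needed for the worst graphs when $d$ and $r$ are fixed. Lower bounds beyond a few layers are, however, closely related to open problems on threshold circuits [23]. The Lipschitz case $r=1$, in which our iteration gains nothing, also remains open. Finally, as in [12, 13, 17], we place no bound on the weights and make no claim about training.
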